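# Proximal Mappings in Nonreflexive Spaces

Claude

*Autonomous unpublished manuscript*

We ask whether a change of kernel can carry Penot's existence theorems for proximal points beyond reflexive spaces. For functions it cannot: for every real-valued kernel with bounded sublevel sets on a nonreflexive Banach space, the exponential of some linear form has no proximal point throughout a nonempty open set. For sets it can: every weakly compactly generated Banach space has an invariant metric with strictly convex balls, arbitrarily close to the norm metric, for which best approximation from every nonempty closed set is generically well posed. No such metric exists on $\ell_\infty$. In separable spaces, generic existence also holds for lower semicontinuous functions bounded below, if the norm is allowed to vary with the regularization parameter.

Regularization by infimal convolution leaves one free to choose the kernel. Let $X$ be a real Banach space. By a *kernel* we mean any function $k:X\to[0,\infty]$ with $k(0)=0$ whose sublevel sets $[k\le s]$, $s\in\mathbb R$, are bounded. For $f:X\to\mathbb R\cup\{\infty\}$ and $r>0$, put

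$$f_r(w):=\inf_{x\in X}\big(f(x)+r^{-1}k(w-x)\big),$$

and let $P_r^f(w)$ be the set of points at which the infimum is attained. When $f$ is the indicator function of a nonempty closed set $C$, this is the problem of best approximation

$$d_C^k(w):=\inf_{x\in C}k(w-x).$$

We call this problem *well posed* at $w$ if all its minimizing sequences converge. For continuous $k$, the point $w$ then has a unique best approximation.

Penot [13] studies kernels $k=h(\|\cdot\|)$, with $h$ of class $C^1$, and lower semicontinuous (l.s.c.) functions $f$, under growth conditions on $h$ and $f$. Suppose that $h'>0$ on $(0,\infty)$ and that $X$ is reflexive with the Kadec–Klee property. He proves that $P_r^f(w)$ is nonempty whenever $f_r$ is Fréchet subdifferentiable at $w$ [13, Theorem 3.5]. For a Fréchet differentiable norm, he deduces that it is nonempty for a dense set of points $w$ [13, Corollary 3.7]. For sets, generic existence goes back to Stechkin [17] and Lau [10]. Konjagin [9] showed that reflexivity and the Kadec–Klee property are necessary for it when distances are measured by a norm (see [2, 4]). Thus no renorming takes these results outside reflexive spaces. Our question is whether a more general kernel can do so.

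The answer separates functions from sets. In Section 2 we show that each of Penot's two conclusions forces reflexivity, for every real-valued kernel, even if it is required only for continuous convex functions. No convexity, symmetry or continuity of the kernel is assumed. The closest earlier results are the versions of James's theorem due to Orihuela and Ruiz Galán [12] and Saint Raymond [16] (see also [11, 14]): if $k-p$ attains its infimum for every $p\in X^*$, the sublevel sets of $k$ are relatively weakly compact. That hypothesis requires superlinear growth. For slower kernels, linear forms may detect nothing, since in every Banach space $\|\cdot\|-p$ attains its infimum whenever it is bounded below.

Section 3 contains the main construction. On every weakly compactly generated space, and so on $c_0$, $\ell_1$, $L_1[0,1]$ and $C[0,1]$, we build one invariant metric for which Stechkin's conclusion holds for all closed sets. It lies between $\|x-y\|$ and $(1+\varepsilon)\|x-y\|$, and each of its balls is a ball of an equivalent locally uniformly rotund norm. Homogeneity of the distance is therefore essential in Konjagin's theorem. Proximinality of subspaces for invariant metrics with convex balls has been studied in Fréchet spaces [20], but we know of no earlier result of the present kind. Section 4 shows that some restriction on the space is needed.

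## 1. PRELIMINARIES

We write $B_X$ for the closed unit ball, $\operatorname{co}$ for the convex hull, and $t_+=\max(t,0)$. A space is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. Separable spaces and reflexive spaces are WCG.

A norm $N$ is *locally uniformly rotund* (LUR) if

$$2N(x)^2+2N(x_n)^2-N(x+x_n)^2\to0\quad\Longrightarrow\quad x_n\to x.$$

Such a norm is strictly convex. It also has the *Kadec–Klee property*: if $x_n\to x$ weakly and $N(x_n)\to N(x)$, then $x_n\to x$ in norm. Adding the square of a continuous seminorm to $N^2$ preserves the LUR property.

We use the following classical results.

- If $X$ is WCG, there are a reflexive space $R$ and a bounded operator $T:R\to X$ with dense range [5].
- Every WCG space has an equivalent LUR norm [19]. Every reflexive space has an equivalent norm which is both LUR and Fréchet differentiable off $0$ [6, Chap. VII].
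- (Grothendieck) A set $A\subset X$ is relatively weakly compact if, for each $\eta>0$, it lies in $W_\eta+\eta B_X$ for some weakly compact set $W_\eta$ [7, Chap. XIII].
- (Bartle–Graves) The quotient map of a Banach space by a closed subspace has a continuous right inverse [6, Chap. VII].

The next two lemmas are also standard.

**LEMMA 1.1.** *Let $A\subset X$ be bounded and not relatively weakly compact. There are a sequence $(x_j)$ in $A$ and a bounded sequence $(p_n)$ in $X^*$ such that $p_n(x_j)=0$ for $j<n$ and $p_n(x_j)>2$ for $j\ge n$.*

*Proof.* Take $\zeta\in X^{**}\setminus X$ in the weak\* closure of $A$, and let $\delta=\operatorname{dist}(\zeta,X)>0$. Given $x_1,\dots,x_{n-1}$, the restriction of $\zeta$ to their annihilator has norm at least $\delta$. Choose $p_n$ in this annihilator with $\|p_n\|\le3/\delta$ and $\zeta(p_n)>2$. Then choose $x_n\in A$ with $p_i(x_n)>2$ for $i\le n$. ∎

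**LEMMA 1.2.** *Let $(R,|\cdot|)$ be reflexive, with a norm which is LUR and Fréchet differentiable off $0$. Let $F\subset R$ be closed, and let $O$ be an open convex set meeting both $F$ and its complement. There are a boundary point $u$ of $F$ in $O$ and a form $q\in R^*$ of norm one such that*

$$q(v)\le o(|v|)\qquad\text{as }v\to0\text{ with }u+v\in F.$$

*Proof.* The set $O$ contains a boundary point $u_0$ of $F$. The points having a nearest point in $F$ are dense in $R$, by [10] or [13, Corollary 3.7]. So there are points $a\notin F$, arbitrarily close to $u_0$, with a nearest point $u\in F$. Such a $u$ is a boundary point, and $|u-u_0|\le2|a-u_0|$, so we may assume $u\in O$. Let $q$ be the derivative of the norm at $a-u$. For $u+v\in F$,

$$|a-u|\le|a-u-v|=|a-u|-q(v)+o(|v|).\qquad∎$$

## 2. NECESSITY OF REFLEXIVITY

For the indicator function of a bounded set containing $0$, the following statement is James's weak compactness theorem [8]. Steps 1–3 of the proof adapt the method of James and Pryce [15], so that one linear form serves for a whole interval of maximization problems.

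**THEOREM 2.1.** *Let $k$ be a kernel on $X$, one of whose sublevel sets is not relatively weakly compact, and let $\ell>0$. There are $p\in X^*\setminus\{0\}$ and $a\in\mathbb R$ such that the convex function $f=\exp\circ\,p$ satisfies*

$$P_r^f(w)=\varnothing\qquad\text{whenever } r>0\text{ and } a\le p(w)+\log r\le a+\ell .$$

*Proof.* Choose $c>0$ such that Lemma 1.1 applies to $[k\le c]$, and take the resulting sequences $(x_j)$ and $(p_n)$. Let $I=[2c,2ce^\ell]$, and choose $L$ with $[k\le2ce^\ell]\subset LB_X$. For $s\in I$ and $u\in X^*$, define

$$b_s(u):=\sup\{u(y)+\log(s-k(y)):\ k(y)<s\}.$$

Each $b_s$ is convex and $L$-Lipschitz, and $b_s\ge\log s$. Let $s\le t$ in $I$. Since $k\ge0$,

$$(t/s)(s-k)_+\le(t-k)_+\le(s-k)_++(t-s).$$

Multiplying by $e^{u}$ and taking suprema over $LB_X$, we obtain

$$\log(t/s)\le b_t(u)-b_s(u)\le s^{-1}(t-s)e^{L\|u\|}.\tag{1}$$

We shall find $p$ such that the supremum $b_s(p)$ is attained for no $s\in I$.

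*Step 1.* Let $Z$ be the closed linear span of $(p_n)$, and put

$$G:=\{g\in X^*:\ g(y)\ge\liminf_n p_n(y)\text{ for all }y\in X\}.$$

Every $g\in G$ also satisfies $g(y)\le\limsup_np_n(y)$. Hence $G$ is bounded and its elements vanish at every $x_j$. It contains the weak\* cluster points of $(p_n)$, and it can only shrink when we pass to a subsequence.

We claim that, after passing to a subsequence and keeping $Z$ fixed, $b_s(u-g)$ is independent of $g\in G$ for all $s\in I$ and $u\in Z$.

Fix $s$, $u$ and $\theta>0$, and let $m=\sup_{g\in G}b_s(u-g)$. Choose $g_1\in G$ and $y$ with

$$u(y)-g_1(y)+\log(s-k(y))>m-\theta.$$

Pass to a subsequence along which $p_n(y)$ tends to its lower limit. Every $g$ in the new set $G$ satisfies $g(y)\le g_1(y)$, so $m-\theta<b_s(u-g)\le m$. Repeat this for a countable dense set of pairs $(s,u)$ and for $\theta=1,\frac12,\frac13,\dots$, and take a diagonal subsequence. The claim follows by continuity. Denote the common value by $\beta_s(u)$.

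*Step 2.* Say that a sequence $(z_m')$ *refines* $(z_m)$ if $z'_m\in\operatorname{co}\{z_i:i\ge m\}$ for all $m$. This relation is transitive. Given $u\in Z$ and $\lambda,\theta>0$, we claim that every bounded sequence $(z_m)$ in $Z$ has a refinement on whose closed convex hull all the functions

$$v\mapsto\beta_s(u+\lambda v),\qquad s\in I,$$

have oscillation at most $\theta$.

By (1), it suffices to treat finitely many $s$. By successive refinement, it suffices to treat one of these functions, say $\varphi$. The infima of $\varphi$ on $\operatorname{co}\{z_i:i\ge m\}$ increase to a finite limit $\mu$, and exceed $\mu-\theta/2$ from some index $m_0$ on. Choose $z_m'\in\operatorname{co}\{z_i:i\ge m+m_0\}$ with $\varphi(z'_m)<\mu+\theta/2$. By convexity and continuity, $|\varphi-\mu|\le\theta/2$ on the closed convex hull of $(z'_m)$. This proves the claim.

Start with $(p_m)$ and $u_0=0$. At stage $n\ge1$, delete the first term of the current sequence, and refine it with $u=u_{n-1}$, $\lambda=2^{1-n}$ and $\theta=4^{-n}$. Let $H_n$ be the closed convex hull of the new sequence. Choose $q_n\in H_n$ and put $u_n=u_{n-1}+2^{-n}q_n$. Then

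$$H_{n+1}\subset H_n\subset\overline{\operatorname{co}}\{p_i:i\ge n\}.$$

Fix a weak\* cluster point $g$ of $(q_n)$. These inclusions show that $g\in G$. Set

$$v_n:=\sum_{i\ge n}2^{n-1-i}q_i\in H_n,\qquad p:=v_1-g.$$

Note that $v_1=u_{n-1}+2^{1-n}v_n$ and $v_n=\frac12(q_n+v_{n+1})$.

*Step 3.* Every $v\in\overline{\operatorname{co}}\{p_i\}$ satisfies $\liminf_jv(x_j)\ge2$, while $g(x_j)=0$. Hence $p\ne0$ and

$$b_s(p)\ge2+\log(s-c)\ge2-\log2+\log s\qquad(s\in I).\tag{2}$$

Suppose that the supremum $b_s(p)$ is attained at $y$, for some $s\in I$. For $v\in H_n$,

$$\beta_s(u_{n-1}+2^{1-n}v)=b_s\big(p+2^{1-n}(v-v_n)\big)\ge b_s(p)+2^{1-n}(v-v_n)(y).$$

Since $b_s(p)=\beta_s(u_{n-1}+2^{1-n}v_n)$, the oscillation bound gives $v(y)\le v_n(y)+2^{-n-1}$. Apply this to $q_n$ and $v_{n+1}$, whose mean is $v_n$. It follows that both $q_n(y)$ and $v_{n+1}(y)$ are at least $v_n(y)-2^{-n-1}$.

Summing these estimates, we get $q_n(y)\ge v_1(y)-\frac12$ for all $n$, and therefore $p(y)\le\frac12$. Thus $b_s(p)\le\frac12+\log s$, contrary to (2).

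*Step 4.* Put $a=b_{2c}(p)$. By (1), the continuous function $s\mapsto b_s(p)$ takes every value in $[a,a+\ell]$. Suppose that $p(w)+\log r=b_s(p)$. Then

$$re^{p(w-y)}+k(y)>s\qquad\text{for all }y\in X.$$

This is obvious if $k(y)\ge s$, and follows from Step 3 otherwise. On the other hand, for $\theta>0$ there is $y$ with $p(y)+\log(s-k(y))>b_s(p)-\theta$. For this $y$, the left side is at most $e^\theta(s-k(y))+k(y)\le e^\theta s$. So $rf_r(w)=s$, and the infimum is not attained. ∎

**COROLLARY 2.2.** *For a Banach space $X$, the following are equivalent.*

(a) *$X$ is reflexive.*

(b) *There are a real-valued kernel and $r>0$ such that, for every continuous convex $f\ge0$, the set $\{w:P_r^f(w)\ne\varnothing\}$ is dense.*

(c) *There are a real-valued kernel and $r>0$ such that, for every continuous convex $f\ge0$, the set $P_r^f(w)$ is nonempty whenever $f_r$ is Fréchet differentiable at $w$.*

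*Proof.* In a reflexive space, $k=\|\cdot\|^2$ satisfies (b) and (c) by weak compactness.

Let $X$ be nonreflexive and let $k$ be real-valued. By Baire's theorem, some sublevel set of $k$ is dense in a ball, so Theorem 2.1 applies. It contradicts (b) directly. For $f=\exp\circ\,p$, we have $f_r=\gamma\circ p$ with $\gamma:\mathbb R\to\mathbb R$ nondecreasing. Since $\gamma$ is differentiable almost everywhere, (c) fails as well. ∎

## 3. EXISTENCE OF BEST APPROXIMATIONS

For norms, indicator functions already detect nonreflexivity. We now show that this ceases to be true for invariant metrics.

**THEOREM 3.1.** *Let $X$ be a WCG Banach space and let $\varepsilon>0$. There is a kernel $k$ with the following properties.*

(i) *It is even and subadditive, and $\|y\|\le k(y)\le(1+\varepsilon)\|y\|$ for all $y$. Thus $k(x-y)$ is a complete invariant metric.*

(ii) *For every $s>0$, the sets $[k\le s]$ and $[k=s]$ are the unit ball and the unit sphere of an equivalent LUR norm.*

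(iii) *For every nonempty closed $C\subset X$, the problem $d_C^k(w)$ is well posed at every point $w$ of a dense $G_\delta$ subset of $X$.*

We may assume $\varepsilon\le1$. Fix a space $(R,|\cdot|)$ as in Lemma 1.2 and an operator $T:R\to X$ with dense range and $\|T\|\le1$. The set $W:=T(B_R)$ is weakly compact. For $t\ge0$, consider Peetre's $K$-functional [1],

$$K(t,y):=\inf_{z\in R}\big(\|y-Tz\|+t|z|\big).$$

Choose an equivalent LUR norm $\|\cdot\|_0\le\|\cdot\|$, an enumeration $(s_j)_{j\ge1}$ of the positive rationals, and positive numbers $\varepsilon_j$ with $\sum_{j\ge0}\varepsilon_j\le\varepsilon$. For $s>0$, define

$$N_s(y)^2:=\|y\|^2+\varepsilon_0\|y\|_0^2+\sum_{j\ge1}\varepsilon_jK\big((s_j-s)_+,y\big)^2 .$$

As $s$ increases to $s_j$, the $j$th term tends to zero at every point. On a bounded set, the convergence is uniform only if the set is relatively weakly compact. This will supply the compactness that the space lacks. The idea of controlling minimizing sequences through monotone dependence on a parameter is akin to Struwe's monotonicity trick [18].

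**LEMMA 3.2.** (a) *Each $N_s$ is an LUR norm, and $\|\cdot\|\le N_t\le N_s\le(1+\varepsilon)\|\cdot\|$ for $s\le t$.*

(b) *For each $y$, the function $s\mapsto N_s(y)$ is continuous. As $t$ decreases to $s$, $N_t\to N_s$ uniformly on bounded sets.*

(c) *Let $s>0$ be rational and let $\eta>0$. There is $\delta>0$ such that, for all $t\in(0,s)$ and $y\in X$,*

$$N_t(y)^2-N_s(y)^2<\delta\quad\Longrightarrow\quad y\in\frac{\eta}{s-t}\,W+\eta B_X.$$

*Proof.* Each $K(t,\cdot)$ is a seminorm bounded by $\|\cdot\|$, and $K$ is nondecreasing in $t$. This gives (a).

Since $T$ has dense range, $K(t,y)\to0=K(0,y)$ as $t\to0$. For $0<t\le t'$ we have $K(t',y)\le(t'/t)K(t,y)$. Thus $K(\cdot,y)$ is continuous on $[0,\infty)$, and its continuity at each positive point is uniform for $y$ in bounded sets. The terms with $s_j\le s$ vanish in $N_t$ for all $t\ge s$. The series converges uniformly in the parameter and in $y$ on bounded sets, so (b) follows.

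For (c), write $s=s_j$ and take $\delta=\varepsilon_j\eta^2$. We have

$$N_t(y)^2-N_s(y)^2\ge\varepsilon_jK(s-t,y)^2.$$

So the hypothesis yields $z\in R$ with $\|y-Tz\|+(s-t)|z|<\eta$. ∎

The essential feature of (c) is that $\delta$ does not depend on $t$.

Put $k(0)=0$. For $y\ne0$, the function $s\mapsto N_s(y)-s$ is continuous and strictly decreasing, and it has a zero between $\|y\|$ and $(1+\varepsilon)\|y\|$. Let $k(y)$ be this zero. Then, for all $s>0$ and $y\in X$,

$$k(y)-s\ \text{ and }\ N_s(y)-s\ \text{ have the same sign.}\tag{3}$$

This proves (ii), with the norm $N_s/s$. If $s=k(x)$ and $t=k(y)$ are positive, then

$$N_{s+t}(x+y)\le N_s(x)+N_t(y)=s+t,$$

so $k(x+y)\le s+t$. This proves (i). In particular, $k$ is $2$-Lipschitz.

To prove (iii), fix a nonempty closed set $C\ne X$, and write $\Omega=X\setminus C$ and $d=d_C^k$. The function $d$ is $2$-Lipschitz and positive on $\Omega$. For $t>d(w)$, put

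$$M(w,t):=\{y\in w-C:\ k(y)<t\}\subset tB_X .$$

Let $w\in\Omega$ and $s=d(w)$. By (3) and Lemma 3.2(b),

$$N_s\ge s\ \text{ on }w-C,\qquad\lim_{t\downarrow s}\ \sup_{M(w,t)}N_s=s.\tag{4}$$

It follows that *$d$ has no local minimizer in $\Omega$*. Indeed, for $\tau\in(0,1)$, (4) provides $y\in M(w,s+1)$ with $(1-\tau)N_s(y)<s$. Then $d(w-\tau y)\le k((1-\tau)y)<s$, and $\|\tau y\|\le\tau(s+1)$.

**LEMMA 3.3.** *For $\eta>0$, let $U_\eta$ be the set of $w\in\Omega$ such that*

$$M(w,t)\subset\lambda W+\eta B_X\qquad\text{for some }t>d(w)\text{ and }\lambda>0.$$

*The interior of $U_\eta$ is dense in $\Omega$.*

*Proof.* Let $O\subset\Omega$ be an open ball. The function $d$ is continuous and nonconstant on $O$, so it takes a rational value $s$ at some $w_1\in O$. Take $\delta$ from Lemma 3.2(c).

By (4), $N_s\ge s-2\|w-w_1\|$ on $w-C$. Hence $w_1$ has an open neighborhood $O_1\subset O$ such that $N_s^2>s^2-\delta$ on $w-C$ for every $w\in O_1$. The open set $O_1\cap[d<s]$ is nonempty, because $w_1$ is not a local minimizer.

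For $w$ in this set, choose $t\in(d(w),s)$. Every $y\in M(w,t)$ satisfies $N_t(y)<t<s$, and therefore $N_t(y)^2-N_s(y)^2<\delta$. Lemma 3.2(c) gives $w\in U_\eta$. ∎

In [3] and [13, Lemma 1.6], a Fréchet subgradient forces minimizing sequences into thin slices of a ball. Such subgradients need not exist in our setting. Lemma 3.3 allows us to use a normal vector in the reflexive space $R$ instead.

**LEMMA 3.4.** *For $\eta>0$, let $V_\eta$ be the set of $w\in\Omega$ such that*

$$\inf\{k(y):y\in\operatorname{co}M(w,t)\}>d(w)-\eta\qquad\text{for some }t>d(w).$$

*Then $V_\eta$ is open and dense in $\Omega$.*

*Proof.* Let $d(w)<t'<t$. For $w'$ close to $w$, we have $d(w')<t'$ and

$$M(w',t')\subset M(w,t)+(w'-w).$$

Since $k$ and $d$ are Lipschitz, $V_\eta$ is open.

Put $\gamma=\eta/24$. By Lemma 3.3, it suffices to show that $V_\eta$ meets every open ball $O\subset U_\gamma$. Since $T$ has dense range, $d\circ T$ is nonconstant on the open convex set $T^{-1}(O)$. Choose $s$ strictly between two of its values there, and let

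$$F:=\{z\in R:\ d(Tz)\le s\}.$$

Apply Lemma 1.2 to $F$ and $T^{-1}(O)$, obtaining $u$ and $q$. The point $w=Tu$ lies in $O$, and $d(w)=s$. We show that $w\in V_\eta$.

First choose $t_0>s$ and $\lambda>0$ with $M(w,t_0)\subset\lambda W+\gamma B_X$. Next use the property of $q$ to choose $\tau\in(0,1)$ such that

$$u+\tau v\notin F\qquad\text{whenever }|v|\le2\lambda+\gamma\text{ and }q(v)\ge\gamma.\tag{5}$$

Finally, use (4) to choose $t\in(s,t_0)$ with $N_s\le s+\tau\eta/4$ on $M(w,t)$.

Suppose that $w\notin V_\eta$. Then some convex combination $\bar y=\sum_i\mu_iy_i$ of points of $M(w,t)$ satisfies $k(\bar y)<s-\eta/2$. By the monotonicity of the norms,

$$N_s(\bar y)\le k(\bar y)<s-\eta/2.$$

Choose $z_i\in\lambda B_R$ with $\|y_i-Tz_i\|\le\gamma$, and put $\bar z=\sum_i\mu_iz_i$. There is an index $i$ with $q(\bar z-z_i)\ge0$. Take $e\in B_R$ with $q(e)=1$, and set

$$v:=\bar z-z_i+\gamma e.$$

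This vector satisfies both conditions in (5). Also $\|y_i+Tv-\bar y\|\le3\gamma$, so

$$N_s(y_i+Tv)\le s-\eta/2+6\gamma=s-\eta/4.$$

By convexity,

$$N_s(y_i+\tau Tv)\le(1-\tau)(s+\tau\eta/4)+\tau(s-\eta/4)<s.$$

Since $y_i+\tau Tv\in T(u+\tau v)-C$, (3) gives $u+\tau v\in F$. This contradicts (5). ∎

*Proof of Theorem 3.1.* Only (iii) remains. The problem is well posed at each point of the closed set $C$. By Baire's theorem and the last two lemmas, it suffices to prove well-posedness at every

$$w\in\bigcap_{m\ge1}(U_{1/m}\cap V_{1/m}).$$

Put $s=d(w)$, and let $y_n\in w-C$ satisfy $k(y_n)\to s$. For each $t>s$, the sequence eventually lies in $M(w,t)$. Hence $N_s(y_n)\to s$ by (4), and $\{y_n\}$ is relatively weakly compact by Grothendieck's lemma. Thus every subsequence has a weakly convergent subsequence.

Let $y$ be the limit of such a subsequence. By Mazur's theorem, $y\in\overline{\operatorname{co}}\,M(w,t)$ for all $t>s$. Since $w$ belongs to every $V_{1/m}$, we get $k(y)\ge s$, that is, $N_s(y)\ge s$. Weak lower semicontinuity gives $N_s(y)=s$. By the Kadec–Klee property, the subsequence converges in norm. Therefore $y\in w-C$ and $k(y)=s$.

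If $y'\in w-C$ also satisfies $k(y')=s$, then $\frac12(y+y')$ lies in every $\operatorname{co}M(w,t)$. As before, $N_s(\frac12(y+y'))\ge s$, and strict convexity gives $y'=y$. The whole sequence therefore converges to $y$. ∎

By Theorem 2.1, no kernel of the form $r^{-1}k$ extends this result to all functions on a nonreflexive space. In separable spaces, it is enough to let the shape of the kernel vary slightly with $r$.

**THEOREM 3.5.** *Let $X$ be a separable Banach space and let $\varepsilon>0$. There are norms $N_r$, $r>0$, pointwise continuous and nonincreasing in $r$, with $\|\cdot\|\le N_r\le(1+\varepsilon)\|\cdot\|$, which have the following property. Let $h$ be an increasing homeomorphism of $[0,\infty)$, and let $f$ be l.s.c., bounded below and somewhere finite. Put*

$$\Phi_{r,w}(x):=f(x)+r^{-1}h(N_r(w-x)).$$

(a) *For every $w\in X$, the function $\Phi_{r,w}$ attains its infimum for all $r$ in a dense $G_\delta$ subset of $(0,\infty)$.*

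(b) *For every $r$ in a dense $G_\delta$ subset of $(0,\infty)$, it attains its infimum for all $w$ in a dense $G_\delta$ subset of $X$.*

*Proof.* Use the norms above with $R=\ell_2$ and $Tz=\sum_{n\ge1}2^{-n}z_na_n$, where $(a_n)$ is dense in $B_X$. Then $W$ is norm compact.

For $\eta>0$, consider the pairs $(r,w)$ for which there is a compact set $S$ such that every minimizing sequence of $\Phi_{r,w}$ eventually lies in $S+\eta B_X$. Let $E_\eta$ be the interior of this set of pairs. At a point of $E=\bigcap_nE_{1/n}$, minimizing sequences are totally bounded, so the infimum is attained.

Fix $\eta>0$, $w_0\in X$ and a rational $s>0$, and take $\delta$ from Lemma 3.2(c). The function $m(r,w)=\inf\Phi_{r,w}$ is finite and nonincreasing in $r$. It is upper semicontinuous, being an infimum of continuous functions. For $(r,w)$ near $(s,w_0)$, the sets $[\Phi_{r,w}\le m(r,w)+1]$ therefore lie in one bounded set. Since $h$ is uniformly continuous on bounded sets, $m(s,\cdot)$ is continuous at $w_0$. Thus, given $\theta\in(0,1)$,

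$$m(r,w)<m(s,w)+\theta$$

for all $(r,w)$ sufficiently near $(s,w_0)$.

Take such a pair with $r<s$. All but finitely many terms $x$ of a minimizing sequence satisfy $\Phi_{r,w}(x)<m(s,w)+\theta$. These terms lie in the bounded set above, and

$$0\le h(N_r(w-x))-h(N_s(w-x))\le s\big(\Phi_{r,w}(x)-\Phi_{s,w}(x)\big)<s\theta.$$

The function $t\mapsto (h^{-1}(t))^2$ is uniformly continuous on bounded sets. If $\theta$ was chosen small enough, we obtain $N_r(w-x)^2-N_s(w-x)^2<\delta$. By Lemma 3.2(c), $E_\eta$ contains $(s-\tau,s)\times O$ for some $\tau>0$ and some open neighborhood $O$ of $w_0$.

Hence $\{r:(r,w_0)\in E_\eta\}$ is open and dense, and Baire's theorem gives (a). For (b), intersect the sets $\{r:(r,w_0)\in E\}$ over a countable dense set of points $w_0$. For $r$ in this intersection, $\{w:(r,w)\in E\}$ is a dense $G_\delta$. ∎

## 4. AN OBSTRUCTION IN LARGE SPACES

Theorem 3.1 does not extend to all Banach spaces. Let $\omega_1$ be the first uncountable ordinal, and consider the following long version of the conclusion of Lemma 1.1.

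(J) *There are bounded families $(x_\alpha)_{\alpha<\omega_1}$ in $X$ and $(p_\alpha)_{\alpha<\omega_1}$ in $X^*$ such that $p_\alpha(x_\beta)=0$ for $\beta<\alpha$ and $p_\alpha(x_\beta)=1$ for $\beta\ge\alpha$.*

EXAMPLES. In $\ell_1(\omega_1)$, take the unit vectors and $p_\alpha=1_{[\alpha,\omega_1)}$. In $C[0,\omega_1]$, take $x_\beta=1_{[0,\beta]}$ and the point evaluations. By the Hahn–Banach theorem, (J) passes to every space containing an isomorphic copy of either of these. In particular it holds in $\ell_\infty$, which contains $\ell_1(\omega_1)$.

**THEOREM 4.1.** *Suppose that $X$ satisfies* (J), *and let $k$ be a continuous real-valued kernel.*

(a) *There is a closed half-space $H$ such that the problem $d_H^k(w)$ is well posed at no point outside $H$.*

(b) *If $k$ has no local minimizer other than $0$, there are a nonempty closed set $C$ and an open half-space no point of which has a best approximation in $C$.*

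*Proof.* The weak\* closures of the tails of $(p_\alpha)$ have a common point, which vanishes at every $x_\beta$. Subtracting it, we may assume that $0$ is in the weak\* closure of $\{p_\alpha\}$. Let $L=\sup_\alpha\|p_\alpha\|$ and

$$Q:=\{q\in LB_{X^*}:\ q(x_\beta)=1\text{ for all sufficiently large }\beta\}.$$

Call a subset of $Q$ *rich* if it is convex, contains every weak\* cluster point of each of its sequences, and meets $Y^\perp$ for every separable subspace $Y$ of $X$.

The set $Q$ is rich. It contains the cluster points of its sequences because countable subsets of $\omega_1$ are bounded. It meets $Y^\perp$ because some sequence of the $p_\alpha$ tends to zero on a countable dense subset of $Y$. Taking cluster points also shows that the intersection of a decreasing sequence of rich sets is rich.

Let $S$ be rich, and let $\sigma$ be the support function of a nonempty bounded subset of $X$. For separable $Y$, the infimum $\mu(Y)$ of $\sigma$ on $S\cap Y^\perp$ is attained, by weak\* lower semicontinuity. The numbers $\mu(Y)$ are bounded and increase with $Y$. Since countably many separable subspaces span a separable subspace, $\mu$ attains its supremum at some $Y_0$. Consequently

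$$\{q\in S\cap Y_0^\perp:\ \sigma(q)\le\mu(Y_0)\}$$

is rich, and $\sigma$ is constant on it.

Apply this successively to the support functions $\sigma_s$ of $[k\le s]$, for rational $s>0$. We obtain a rich set $S$ on which all of them are constant. Fix $q\in S$, and note that $q\ne0$.

We claim that, for rational $s$ and $0<t<\sigma_s(q)$, the set

$$A(s,t):=[k\le s]\cap[q>t]$$

contains a sequence whose mutual distances exceed $t/L$. Let $Y$ be the span of the finitely many terms already chosen, and take $q'\in S\cap Y^\perp$. The function $\sigma_s$ has the same value at $q$, $q'$ and their midpoint. So a point $y\in[k\le s]$ which nearly maximizes $q+q'$ satisfies both $q(y)>t$ and $q'(y)>t$. Then $\operatorname{dist}(y,Y)>t/L$, and the claim follows by induction.

(a) Let $H=[q\le0]$ and $t=q(w)>0$. By continuity of $k$,

$$d_H^k(w)=\kappa(t):=\inf\{k(y):q(y)>t\}.$$

For every rational $s>\kappa(t)$ we have $\sigma_s(q)>t$, so $A(s,t)\subset w-H$ has diameter greater than $t/L$. Hence there is a nonconvergent minimizing sequence.

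(b) We shrink $H$ slightly, in the spirit of Konjagin's examples [9, 2]. Let $Y$ be a closed separable subspace containing one sequence given by the claim for each pair of rationals $s>0$ and $t$ with $1<t<\sigma_s(q)$. Take $(a_m)$ dense in $Y$, and define

$$\psi(y):=\sum_{m\ge1}2^{-m}\big((2L)^{-1}-\|y-a_m\|\big)_+\qquad(y\in Y).$$

This function is bounded, continuous and positive. It tends to zero along every sequence in $Y$ with mutual distances greater than $1/L$, since each summand is nonzero at no more than one term.

The Bartle–Graves theorem gives a continuous map $\pi:X\to Y$ with $\pi(x+y)=\pi(x)+y$ for $y\in Y$: subtract from $x$ the selected representative of $x+Y$. The set

$$C:=\{x:\ q(x)+\psi(\pi(x))\le0\}$$

is closed, nonempty and contained in $[q<0]$.

Let $t=q(w)>1$. Each $y\in w-C$ lies in the open set $[q>t]$, which contains no local minimizer of $k$. Hence $k(y)>\kappa(t)$.

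Now let $s>\kappa(t)$ be rational. Choose a rational $t'\in(t,\sigma_s(q))$, and let $(y_n)$ be the selected sequence in $A(s,t')\cap Y$. For large $n$,

$$q(w-y_n)+\psi(\pi(w)-y_n)<t-t'+\psi(\pi(w)-y_n)<0.$$

Thus $w-y_n\in C$, and $d_C^k(w)\le s$. It follows that $d_C^k(w)=\kappa(t)$, and this value is not attained. ∎

For $L_1$-spaces, the two theorems give a complete answer.

**COROLLARY 4.2.** *The space $L_1(\mu)$ has a continuous real-valued kernel satisfying Theorem 3.1*(iii) *if and only if it is WCG.*

*Proof.* Sufficiency is Theorem 3.1. For necessity, take a maximal family of disjointly supported functions of norm one. If it is uncountable, $L_1(\mu)$ contains $\ell_1(\omega_1)$, and Theorem 4.1(a) excludes such a kernel. If it is countable, $L_1(\mu)$ is isometric to $L_1(\nu)$ for a finite measure $\nu$. This space is WCG, because $L_2(\nu)$ embeds in it with dense range. ∎

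## REFERENCES

1. J. Bergh and J. Löfström, "Interpolation Spaces," Springer-Verlag, Berlin, 1976.
2. J. M. Borwein and S. Fitzpatrick, Existence of nearest points in Banach spaces, *Canad. J. Math.* **41** (1989), 702–720.
3. J. M. Borwein and J. R. Giles, The proximal normal formula in Banach space, *Trans. Amer. Math. Soc.* **302** (1987), 371–381.
4. S. Cobzaş, Geometric properties of Banach spaces and the existence of nearest and farthest points, *Abstr. Appl. Anal.* **2005**, No. 3, 259–285.
5. W. J. Davis, T. Figiel, W. B. Johnson, and A. Pełczyński, Factoring weakly compact operators, *J. Funct. Anal.* **17** (1974), 311–327.
6. R. Deville, G. Godefroy, and V. Zizler, "Smoothness and Renormings in Banach Spaces," Longman, Harlow, 1993.
7. J. Diestel, "Sequences and Series in Banach Spaces," Springer-Verlag, New York, 1984.
8. R. C. James, Weakly compact sets, *Trans. Amer. Math. Soc.* **113** (1964), 129–140.
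9. S. V. Konjagin, Approximation properties of closed sets in Banach spaces and the characterization of strongly convex spaces, *Dokl. Akad. Nauk SSSR* **251** (1980), 276–280.
10. K. S. Lau, Almost Chebyshev subsets in reflexive Banach spaces, *Indiana Univ. Math. J.* **27** (1978), 791–795.
11. W. B. Moors, Weak compactness of sublevel sets, *Proc. Amer. Math. Soc.* **145** (2017), 3377–3379.
12. J. Orihuela and M. Ruiz Galán, A coercive James's weak compactness theorem and nonlinear variational problems, *Nonlinear Anal.* **75** (2012), 598–611.
13. J.-P. Penot, Proximal mappings, *J. Approx. Theory* **94** (1998), 203–221.
14. P. Pérez-Aros and L. Thibault, Weak compactness of sublevel sets in complete locally convex spaces, arXiv:1801.07378.
15. J. D. Pryce, Weak compactness in locally convex spaces, *Proc. Amer. Math. Soc.* **17** (1966), 148–155.
16. J. Saint Raymond, Weak compactness and variational characterization of the convexity, *Mediterr. J. Math.* **10** (2013), 927–940.
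17. S. B. Stechkin, Approximation properties of sets in normed linear spaces, *Rev. Math. Pures Appl.* **8** (1963), 5–18.
18. M. Struwe, The existence of surfaces of constant mean curvature with free boundaries, *Acta Math.* **160** (1988), 19–64.
19. S. L. Troyanski, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, *Studia Math.* **37** (1971), 173–180.
20. D. N. Zarnadze, On Fréchet spaces with certain classes of proximal subspaces, *Math. USSR-Izv.* **29** (1987), 67–79.
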